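# CERTIFICATE SEMANTICS DETERMINES THE SECOND-ORDER COST OF CERTIFICATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Many evaluation claims are logical functions of which among $H$ groups have response probability above a threshold. Certifying such a claim with error $\delta$ costs $T^\star b$ queries to first order, where $b=\log(1/\delta)$ and $T^\star$ is the characteristic time. This formula omits the cost of discovering which evidence to collect. We show that this cost is governed by a combinatorial parameter of the claim, its *width* $\omega$: the size of the largest disjunction obtainable by fixing the other groups. For every claim of width at least two, the minimax cost over instances with $T^\star\le T$ is
$$T\big[\,b+\Theta(\sqrt{\omega b})\,\big]$$
once $b$ is large and $T\gtrsim H\sqrt b$. The implied constants are universal. The underlying bounds hold for every $\delta\le0.1$, and one parameter-free procedure has a remainder with no dependence on $H$ or on the smallest gap. For monotone claims, the upper and lower remainders match at all these confidence levels within a factor $\log\log(16H/\omega)$. For threshold claims and the robust/heterogeneous certificate, they match within constants. The procedure never explores uniformly. It begins testing a group only when the averaged dual solution of a covering problem pays for that test.

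## 1 Introduction

An evaluation that repeats an item across prompt formats may need to establish that all formats agree, that some disagree, or that a quota of them pass. Anonymous (2026) studies one such claim, the ternary robust/heterogeneous certificate, and shows that its logical form determines the first-order allocation. Robustness needs every group, and heterogeneity needs two witnesses. That paper leaves other logical regions open. It also observes that first-order theory can badly mispredict finite-budget savings.

An evaluator has to find good witnesses before using them, and the characteristic time charges nothing for the search. General finite-confidence bounds charge for it through the number of groups, whatever the claim says. This leaves a basic question: *which property of a claim determines the cost beyond first order?*

We answer it for arbitrary claims, without assuming monotonicity, symmetry, or a formula representation. Our contributions are:

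- We **identify width as the second-order complexity parameter**. For every claim of width $\omega\ge2$, we prove matching bounds of order $\sqrt{\omega\log(1/\delta)}$.
- We **introduce LEDGER**, a procedure for every claim. Its expected cost has the exact leading constant and a finite-confidence remainder free of the number of groups.
- We **characterize monotone claims at moderate confidence** up to an iterated logarithm. We also show that at constant confidence, width alone cannot control general claims.

## 2 Certification of Logical Claims

### 2.1 Response Model

A query to group $h\in[H]$ returns an independent $X\in\{-1,+1\}$ with $\Pr(X=1)=p_h$. Instances satisfy $p_h\in[0,1]\setminus\{1/2\}$. Put
$$\mu_h=2p_h-1,\qquad x_h=\operatorname{sign}\mu_h,\qquad d_h=d(\mu_h):=\mathrm{kl}(p_h,1/2),\qquad c_h=1/d_h .$$
The function $d$ is convex and satisfies $\mu^2/2\le d(\mu)\le\mu^2\log2$. In particular, $c_h>1$.

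A *claim* is a nonconstant map $f$ from $\{-1,+1\}^H$ to a finite set of answers. A sequential, possibly randomized procedure is *$\delta$-correct* if, on every instance, it outputs an answer other than $f(x)$ with probability at most $\delta$. Its number of queries is $\tau$. Throughout, $\delta\le0.1$, $b=\log(1/\delta)$, and $K$ is a universal constant that may change between occurrences.

### 2.2 Blocks, Width, and Certificates

Let $x^B$ be $x$ with the coordinates in $B$ flipped. The set $B$ is a *block at $x$* if $f(x^B)\ne f(x)$. The **width** $\omega$ is the largest size of an inclusion-minimal block, over all $x$. After fixing the coordinates outside a minimal block, the answer is $f(x)$ exactly when at least one coordinate inside agrees with $x$. Width therefore measures the largest disjunction inside the claim.

For each sign vector $x'$, fix a smallest partial assignment $z(x')$ that agrees with $x'$ and forces the answer $f(x')$. The **certificate complexity** $C$ is the largest size of these assignments.

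We have $\omega\le C\le H$. Indeed, if $B$ is a minimal block at $x$, then flipping any one coordinate of $B$ changes the answer at $x^B$, so $z(x^B)$ fixes all of $B$.

| Claim | $\omega$ | $C$ |
|---|---|---|
| Robust positive, robust negative, or heterogeneous | $H-1$ | $H$ |
| At least $k$ groups are positive | $\max(k,H-k+1)$ | $\omega$ |
| One of $m$ items is positive in all $m$ formats ($H=m^2$) | $\sqrt H$ | $\sqrt H$ |
| An even number of items are positive in both of two formats | $2$ | $H$ |

### 2.3 Characteristic Time

The characteristic time of Garivier & Kaufmann (2016) is defined by
$$T^\star(p)^{-1}=\max_{w\in\Delta_H}\ \inf_{p'}\ \sum_hw_h\,\mathrm{kl}(p_h,p'_h),$$
where $p'$ ranges over instances with a different answer. Here it is a weighted fractional certificate complexity.

**Proposition 1 (First-order geometry).**
$$T^\star(p)=\min\Big\{\sum_hc_hu_h:\ u\ge0,\ \sum_{h\in B}u_h\ge1\ \ \forall B\Big\}
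=\max\Big\{\sum_By_B:\ y\ge0,\ \sum_{B\ni h}y_B\le c_h\ \ \forall h\Big\},$$
*where $B$ ranges over the minimal blocks at $x$.*

*Proof.* An alternative must move some block across the threshold, so the inner infimum is $\min_B\sum_{h\in B}w_hd_h$. Substituting $u_h\propto w_hd_h$ gives the first program. The second is its dual. □

We study the minimax cost
$$V(f,\delta,T)=\inf_{\delta\text{-correct procedures}}\ \sup_{p:\,T^\star(p)\le T}\ \mathbb E_p\tau .$$
Correctness is required on all instances, including those with $T^\star>T$.

## 3 Width Determines the Second-Order Cost

Write $\Lambda=\log(e+b/C)$.

**Theorem 1 (Upper bound).** *For every claim, the following hold.*

*(a) There is a $\delta$-correct procedure, given only $f$ and $\delta$, such that on every instance*
$$\mathbb E\tau\le T^\star\Big[b+K\sqrt{\omega b}+KC\Lambda\big(\Lambda+\log\log(16T^\star)\big)\Big].$$

*(b) For every $T\ge1$, there is a $\delta$-correct procedure such that, whenever $T^\star\le T$,*
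$$\mathbb E\tau\le T^\star b+KT\Big[\sqrt{\omega b}+C\Lambda\big(\Lambda+\log\log(16H/C)\big)\Big].$$

**Theorem 2 (Lower bound).** *For every claim with $\omega\ge2$ and every $T\ge KH\sqrt b$,*
$$V(f,\delta,T)\ge T\Big[b-1+\frac{\sqrt{\omega b}+\omega}{K}\Big].$$

The proofs are in Appendix A. Neither theorem assumes a unique optimal allocation. The term involving $C$ grows only as $\log^2b$, so together they give the following law.

**Corollary 1 (Second-order law).** *For every claim with $\omega\ge2$ there is $b_0(f)$ such that, for all $b\ge b_0(f)$ and $T\ge KH\sqrt b$,*
$$\frac{\sqrt{\omega b}}K\ \le\ \frac{V(f,\delta,T)}T-b\ \le\ K\sqrt{\omega b}.$$

The first and last claims in the table have the same number of groups and the same certificate complexity. Their second-order terms are nevertheless of orders $\sqrt{Hb}$ and $\sqrt b$.

**Corollary 2 (Monotone claims).** *Let $f$ be a monotone Boolean claim with $\omega\ge2$, or the ternary claim with $H\ge3$. Put $\lambda=\log\log(16H/\omega)$. For every $\delta\le0.1$ and $T\ge KH\sqrt b$,*
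$$\frac{\sqrt{\omega b}+\omega}K\ \le\ \frac{V(f,\delta,T)}T-(b-1)\ \le\ K\lambda\big(\sqrt{\omega b}+\omega\big).$$
*The factor $\lambda$ can be dropped when $b\ge\omega\lambda^3$. It is bounded by a universal constant for threshold claims and for the ternary claim.*

*Proof.* A minimal certificate of a monotone Boolean claim is a minterm or a maxterm. It is therefore a minimal block at the all-negative or all-positive vector, so $C=\omega$. For the ternary claim, $C=\omega+1$. With $v=b/\omega$, use $\log^2(e+v)\le K(1+\sqrt v)$. When $v\ge\lambda^3$, also use $\lambda\log(e+v)\le K\sqrt v$. □

For general claims, a parameter other than width must enter at moderate confidence.

**Proposition 2 (Width does not control the additive term).** *There are claims with $\omega=1$ and $C\to\infty$ such that $V(f,0.1,T)\ge T\,C^{1-o(1)}$ at $T=2C$.*

The proof is in Appendix A.5.

## 4 LEDGER: Exploring Where the Dual Pays

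Theorem 1 rules out any fixed exploration floor, because even one query per group can exceed its bound. LEDGER has three layers:

- *Testers* turn queries into units of evidence and quote a price per unit.
- A *verifier* buys evidence for one answer and decides which testers to start.
- A *scheduler* decides which verifier runs.

Let $\varepsilon$ be the largest power of two not exceeding $\min\{1/64,\ \max(\sqrt{\omega/b},\,C/b)\}$. Set
$$L=\log(1/\varepsilon),\qquad \beta=\frac{b+2C}{1-\varepsilon},\qquad g_j=L+8\log(1+|j-j_0|).$$
Here $j_0=0$ for part (a) and $j_0=\lceil\log_2T\rceil$ for part (b). Let $\mathcal G=\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1/4\}$, and put $m(\eta)=2+\log_2(\eta/\varepsilon)$ for $\eta\in\mathcal G$. A universal constant $D\ge64$ is fixed in Appendix A.1.

### 4.1 Testers

A *literal* $i=(h,\sigma)$ is the statement $x_h=\sigma$. It *refutes* a partial assignment $z$, written $i\dashv z$, if $z$ assigns $-\sigma$ to $h$.

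For each literal and each integer $j\ge0$, tester $(i,j)$ has scale $\theta=2^j$ and offset $g=g_j$. It has its own stream $X_1,X_2,\dots$ of responses from group $h$, multiplied by $\sigma$. Define
$$M_n=\int_0^1\prod_{l\le n}(1+vX_l)\,\pi(v)\,dv,\qquad \pi(v)=\frac{\sqrt\theta}{(1+v\sqrt\theta)^2},\qquad n_k=\min\{n:\log M_n\ge g+k\}.$$
Note that $M_0\le1$.

Units $k=1,2,\dots$ are requested in order. On request $k$, the tester continues reading its stream. It *delivers* the unit at time $n_k$ if $n_k\le D\theta(g+k)$. Otherwise it stops at this deadline and *expires* permanently. Let $k_\infty$ be the number of units it would deliver if asked indefinitely.

After delivering $k$ units, the tester quotes the optimistic price
$$\ell(k)=\max\Big\{1,\frac{n_k}{\varphi(k)}\Big\},\qquad \varphi(k)=Dg+\min_{\eta\in\mathcal G}\Big\{(1+4\eta)k+\frac{D\,m(\eta)}\eta\Big\}.$$
Since $\varphi(k)\ge g+k$, every quoted price is at most $D\theta$.

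### 4.2 The Verifier for an Answer

The verifier for answer $a$ must refute every member of $\mathcal Z_a=\{z(x'):f(x')\ne a\}$. It keeps a clock $t$, and for each literal a load $\Psi_i$ and an index $j_i$. All start at zero, and all literals start *dormant*. One *step* has four parts.

1. **Launch.** While some dormant literal has $\Psi_i\ge2^{j_i}(t+C)$, request the first unit from tester $(i,j_i)$. If it delivers, the literal becomes *live*, and this tester has spent credit $\chi=0$. If it expires, increase $j_i$ by one.

2. **Solve.** Let $\ell_i$ be the current prices of the live literals. Compute the value and an optimizer $w$ of
$$\Gamma=\max_{w\ge0,\ \sum w_i\le1}\ \min_{z\in\mathcal Z_a}\ \sum_{i\text{ live},\ i\dashv z}\frac{w_i}{\ell_i}\ \in[0,1].$$
By the minimax theorem, there is a distribution $q$ on $\mathcal Z_a$ such that
$$q(i):=\Pr_{z\sim q}(i\dashv z)\le\ell_i\Gamma\quad\text{for every live }i.\tag{1}$$

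3. **Spend.** Add $\Gamma$ to $t$. Add $q(i)$ to $\Psi_i$ for every literal, live or dormant. Each live tester receives *payment* $w_i$, and its spent credit $\chi$ increases by $w_i/\ell_i\le1$.

4. **Refill.** If a live tester has delivered $k$ units and $\chi>k-1$, request another unit. If it expires, its literal becomes dormant and $j_i$ increases by one.

Whenever the program is solved, each live tester has delivered $\lceil\chi\rceil+1$ units. Spent credit therefore never exceeds $k_\infty$. Counting expired testers as well,
$$t\le\sum_{i\dashv z}\sum_j\chi_{i,j}\le\sum_{i\dashv z}\sum_jk_\infty(i,j)\qquad\text{for every }z\in\mathcal Z_a.\tag{2}$$

All verifiers use the same stored tester streams. We count every read as a query, even if another verifier has already made it. This can only overstate the cost.

### 4.3 Scheduling and Stopping

The scheduler keeps a separate sample from each group. Let $\hat x$ be the vector of empirical signs, with ties and empty samples read as $+1$. Each *round* proceeds as follows.

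1. Set $a=f(\hat x)$ and $z=z(\hat x)$.
2. Query each group fixed by $z$ once, and update $\hat x$.
3. Resume verifier $a$ for $\lceil t+C\rceil$ queries, where $t$ is its clock at the start of the round.

LEDGER stops and outputs $a$ as soon as the clock of verifier $a$ reaches $\beta$.

### 4.4 Why Width Appears

The launch rule and (1) keep the average load of each true literal below roughly $c_h$. Weak duality then bounds the number of steps by roughly $T^\star\beta$.

Learning a price to relative accuracy $\varepsilon$ wastes about $c_h/\varepsilon$ queries. This accuracy matters only for groups whose constraints are nearly tight under an optimal dual solution in Proposition 1. That solution is supported on minimal blocks, so these groups have total cost at most $2\omega T^\star$. The loss is about $T^\star(\varepsilon b+\omega/\varepsilon)$, and balancing the two terms gives $T^\star\sqrt{\omega b}$.

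## 5 Related Work and Positioning

**Logical claims about means.** Asymptotically optimal methods are known for minimum thresholding (Kaufmann et al., 2018), classification bandits (Tabata et al., 2023), convex-hull membership (Qiao & Tewari, 2025), and thresholded game trees (Nameki et al., 2026). Anonymous (2026) proves a first-order limit in probability for the ternary claim. For finding one arm above a threshold, Li & Cheung (2026) give instance-wise bounds that match within polylogarithmic factors. Their bounds follow individual instances more closely than ours, but concern one problem and do not retain the leading constant.

**Finite-confidence pure exploration.** Simchowitz et al. (2017) show that learning an allocation can dominate the cost at moderate confidence. Chen et al. (2017) treat general Gaussian problems with a constant-factor leading term and an overhead polynomial in the number of arms. Degenne et al. (2019) and Poiani et al. (2025) retain the leading constant, with remainders that grow polynomially in the number of arms and superlinearly in $T^\star$. For logical claims, Theorem 1(a) removes the dependence on the number of arms and is linear in $T^\star$ up to an iterated logarithm. Theorem 2 shows that its second-order term is optimal claim by claim.

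**Query complexity.** Blocks come from Nisan (1991). Randomized and fractional certificates come from Aaronson (2008), Tal (2013), and Gilmer et al. (2016). Charikar et al. (2002) introduced competition against the cheapest certificate. Cicalese & Laber (2011) developed a linear-programming approach to it, including unknown costs, and showed that the largest certificate size governs monotone functions. The additive term in Corollary 2 is a statistical counterpart of their noiseless result.

**Techniques.** Mixture tests go back to Robbins (1970), and optimistic solution of the allocation game appears in Degenne et al. (2019). The bonus in $\varphi$ follows the idea of MOSS (Audibert & Bubeck, 2009). The scheduler is a noisy version of the classical argument that certificates for different answers conflict. The lower bound adapts the minimax regret construction of Auer et al. (2002). The main new ingredients are the launch rule and the dual charging argument that isolates width.

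## 6 Discussion and Conclusion

The logical form of a claim controls more than its first-order allocation. Fractional certificates give the leading cost, and the largest embedded disjunction gives the second-order cost.

The lower bound is minimax, so individual instances can have smaller remainders. It does not cover width one, which among Boolean claims consists of parities and their negations. The additive term for general claims is not characterized, and we do not know whether the factor $\lambda$ in Corollary 2 is necessary. Some iterated-logarithm dependence on $T^\star$ in Theorem 1(a) is unavoidable even for one group (Farrell, 1964). Our results concern query counts: the constants are not optimized, and the verifier's linear program can be exponentially large.

## A Theory Proofs

We regard all streams as drawn in advance. We repeatedly use Ville's inequality: a nonnegative supermartingale starting at or below $1$ ever reaches $e^v$ with probability at most $e^{-v}$.

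Fix optimal solutions $u$ and $y$ in Proposition 1, and put $\nu_h=\sum_{B\ni h}y_B\le c_h$. Every offset satisfies $g\ge L>4$.

### A.1 A Single Tester

For a false literal, $M_n$ is a nonnegative supermartingale. Hence
$$\Pr(k_\infty\ge k)\le e^{-g-k}\qquad(k\ge1).\tag{3}$$

For a true literal, let $\mu>0$ be the mean of its stream, $d=d(\mu)$, and $c=1/d$. Define
$$Y_n=\sum_{l\le n}\log(1+\mu X_l),\qquad W(\eta)=\sup_{n\ge0}\big(|Y_n-nd|-\eta nd\big),\qquad U=\sup_n(\log M_n-Y_n)^+ .$$

**Auxiliary Lemma 1 (crossing times).** *There is a universal $K_0\ge1$ such that, for a true literal, $\eta\in\mathcal G$, and $v>0$,*
$$\Pr\big(W(\eta)\ge K_0v/\eta\big)\le2e^{-v},\qquad \Pr(U\ge v)\le e^{-v}.\tag{4}$$
*Moreover, with $\rho=6g+|\log(\theta/c)|$, every $k\ge1$ satisfies*
$$(1-\eta)k-U-W(\eta)\ \le\ n_k/c\ \le\ (1+4\eta)k+2W(\eta)+\rho.\tag{5}$$

*Proof.* The increment $\xi=\log(1+\mu X)$ has mean $d$, and
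$$\mathbb E\,\xi^2e^{|\xi|/2}=\tfrac12(1+\mu)^{3/2}\log^2(1+\mu)+\tfrac12(1-\mu)^{1/2}\log^2(1-\mu)\le K\mu^2 ,$$
where the last summand is zero at $\mu=1$. Taylor's formula and $\mu^2\le2d$ give $\log\mathbb Ee^{\alpha\xi}\le\alpha d+K_0\alpha^2d$ for $|\alpha|\le1/2$. Ville's inequality with $\alpha=\pm\eta/K_0$ proves the bound on $W$.

Since $\mathbb E[(1+vX)/(1+\mu X)]\le1$ for $v\in[0,1]$, the process $M_ne^{-Y_n}$ is a supermartingale. This proves the bound on $U$.

The lower bound in (5) follows from $g+k\le\log M_{n_k}\le U+(1+\eta)n_kd+W(\eta)$.

For the upper bound, let $\kappa=-\log(\mu\pi(\mu))$. Because $\mu^2c\in[1,2]$, we have $0\le\kappa\le2+\frac12|\log(\theta/c)|$. The density $\pi$ is decreasing, and $1+\alpha\mu X\ge(1+\mu X)^\alpha$ for $\alpha\in[0,1]$. When $Y_n>0$, it follows that
$$M_n\ge\mu\pi(\mu)\int_0^1e^{\alpha Y_n}d\alpha\ge\frac{e^{Y_n-\kappa}}{1+Y_n}.$$
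Also $\log(1+Y_n)\le\eta Y_n+\log(1/\eta)\le\eta Y_n+g$. Thus $\log M_n\ge(1-\eta)Y_n-g-\kappa$. Using $Y_n\ge(1-\eta)nd-W(\eta)$ and rounding up,
$$n_kd\le\frac{k+2g+\kappa}{(1-\eta)^2}+\frac{W(\eta)}{1-\eta}+1 .$$
The inequalities $(1-\eta)^{-2}\le1+4\eta\le2$ complete the proof. □

Fix $D=64K_0$. Call a tester *regular* if its literal is true and $\theta>c/(4D)$. Call all other testers *irregular*.

**Auxiliary Lemma 2 (expiry).**

*(i) A tester of a true literal with $\theta\ge c/2$ ever expires with probability at most $\varepsilon$.*

*(ii) An irregular tester has $\mathbb Ek_\infty\le Ke^{-g/4}$. Its number of queries is at most $\zeta:=D\theta(g+k_\infty+1)$, and $\mathbb E\zeta\le K\theta g$.*

*Proof.* (i) Put $v=\theta/c\ge1/2$, so that $|\log v|\le2v$. By (5) with $\eta=1/4$, missing deadline $k$ implies
$$2W(1/4)>Dv(g+k)-2k-6g-2v\ge Dg/4 .$$
The resulting event does not depend on $k$. By (4), its probability is at most $2e^{-2g}\le\varepsilon$.

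(ii) For a false literal, use (3). For a true literal, put $U'=\sup_n(Y_n-2nd)$. Since $\mathbb E(1+\mu X)=1+\mu^2\le e^{2d}$, we have $\Pr(U'\ge v)\le e^{-v}$. Delivery of unit $k$ implies $n_kd\le(g+k)/4$, and therefore $g+k\le U+U'+(g+k)/2$. This has probability at most $2e^{-(g+k)/4}$. Sum over $k$. The bound on queries is the final deadline. □

For the true literal $(h,x_h)$, let $J_h$ be the index of its first tester that would never expire. Let $P_h$ be the supremum of the scales and of all prices that its testers $0,\dots,J_h$ could quote. No verifier ever uses a larger scale or price for this literal.

**Auxiliary Lemma 3 (optimism).** *We have $\mathbb EP_h\le(1+K\varepsilon)c_h$ and $\mathbb EP_h^2\le Kc_h^2$.*

*Proof.* Write $c=c_h$, and choose $j_1$ with $2^{j_1}\in(c/2,c]$. Lemma 2(i) and independence give $\Pr(J_h\ge j_1+l)\le\varepsilon^l$. Since $P_h\le D2^{J_h}$, this proves the second-moment bound. It also gives $\mathbb E[P_h;\,J_h>j_1]\le K\varepsilon c$.

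It remains to treat testers with $j\le j_1$. Their scales are at most $c$, and the irregular ones quote prices at most $D\theta\le c$. At most $K$ of them are regular, and each regular one has $\rho\le6g+\log(4D)\le Dg$.

Fix such a tester and an index $k$, and let $\eta$ attain the minimum in $\varphi(k)$. By (5),
$$n_k/c-\varphi(k)\le O_\eta:=\big(2W(\eta)-Dm(\eta)/\eta\big)^+ .$$
Integrating (4) gives $\mathbb EO_\eta\le K\eta^{-1}4^{-m(\eta)}\le K\varepsilon^2/\eta^3$.

If $\eta<1/4$, comparison with $2\eta$ in the minimum gives $4\eta k\ge D(m(\eta)-1)/(2\eta)$, so $k\ge\eta^{-2}$. Hence $1/\varphi(k)\le1/k\le16\eta^2$, and this also holds when $\eta=1/4$. Therefore
$$\mathbb E\sup_k\big(\ell(k)/c-1\big)^+\le\sum_{\eta\in\mathcal G}16\eta^2\,\mathbb EO_\eta\le K\varepsilon .$$
Summing over these testers proves the first bound. □

Put $\eta_0=1/64\in\mathcal G$.

**Auxiliary Lemma 4 (queries, credit, and payment).** *For each regular tester and each $\eta\in\{\varepsilon,\eta_0\}$, there is a variable $\zeta_\eta\ge0$, depending only on that tester's stream, with the following property. At the end of any step, its queries $Q$, spent credit $\chi$, and total payment $F$ satisfy*
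$$Q\le(1+4\eta)c\chi+\zeta_\eta,\qquad F\ge(1-7\eta)c\chi-\zeta_\eta .$$
*Moreover, $\mathbb E\zeta_{\eta_0}\le K\theta g$ and $\mathbb E\zeta_\varepsilon\le K\theta(1/\varepsilon+gL)$.*

*Proof.* The last unit requested has index at most $\chi+2$. At most two units of credit are spent at each price $\ell(k)$. By (5), both inequalities therefore hold with
$$\zeta_\eta=c\big(4+2W(\eta)+\rho+2A_\eta\big),\qquad A_\eta=\sum_{k\ge1}\Big(1-7\eta-\frac{n_k}{c\,\varphi(k)}\Big)^+ .$$
Regularity gives $c\le K\theta$ and $c\rho\le K\theta g$. Also $\mathbb EW(\eta)\le K/\eta$. It remains to bound $\mathbb EA_\eta$.

For $\eta'\in\mathcal G$, let $Z(\eta')=U+W(\eta')+Dm(\eta')/\eta'$. By (4), $\|Z(\eta')\|_2\le Km(\eta')/\eta'$. The lower bound in (5) and $\varphi(k)\ge\max(k,Dg)$ give
$$1-\frac{n_k}{c\,\varphi(k)}\le5\eta'+\min\{1,Z(\eta')/k\}+\min\{1,Dg/k\}.\tag{6}$$
Comparison with an integral shows that, for $v>0$,
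$$\sum_{k\ge1}\big(\min\{1,v/k\}-\eta\big)^+\le v\big(1+\log(1/\eta)\big).\tag{7}$$
Taking $\eta'=\eta=\eta_0$ yields $\mathbb EA_{\eta_0}\le K(L+g)\le Kg$.

For $\eta=\varepsilon$, assign one $\varepsilon$ of the available $7\varepsilon$ to the last term of (6). By (7), that term contributes at most $KgL$. We split the other two terms by the size of $k$.

- For $k\le\varepsilon^{-2}$, let $\eta'$ be the largest grid point not exceeding $k^{-1/2}$. The two terms have expectation at most $Kk^{-1/2}\big(1+\log(1/(\varepsilon^2k))\big)$. The sum over this range is at most $K/\varepsilon$.
- For $k>\varepsilon^{-2}$, take $\eta'=\varepsilon$ and use $(Z/k-\varepsilon)^+\le Z^2/(4\varepsilon k^2)$. The sum is at most $\varepsilon Z(\varepsilon)^2/4$, which has expectation at most $K/\varepsilon$.

Thus $\mathbb EA_\varepsilon\le K(1/\varepsilon+gL)$. □

### A.2 The Verifier for the True Answer

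We treat both parts of Theorem 1 together. For part (a), put $T=T^\star$ and $\lambda=\log\log(16T^\star)$. For part (b), assume $T^\star\le T$ and put $\lambda=\log\log(16H/C)$.

Run the verifier for $a=f(x)$ by itself, without stopping. Let $t_r$ be its clock after step $r$. For $s\ge1$, let $R$ be the first step with $t_R\ge s$, and let $N(s)$ be the number of queries through that step. In this subsection, "launched" means launched in these $R$ steps.

Define $P=\sum_hu_hP_h$. Lemma 3 gives
$$\mathbb EP\le(1+K\varepsilon)T^\star,\qquad\|P\|_2\le KT^\star.\tag{8}$$

**Auxiliary Lemma 5 (steps and exploration).** *Almost surely, $R\le P(s+C+2)$ and*
$$\sum_{\rm launched}\theta\le KCP\log(e+s/C).\tag{9}$$
*In addition, every set $\mathcal J$ of launched testers satisfies*
$$\sum_{\mathcal J}\theta g\le K(L+\lambda+P/T)\sum_{\mathcal J}\theta+KCT.\tag{10}$$

*Proof.* We first show by induction that each true literal $i=(h,x_h)$ satisfies $\Psi_i\le P_h(t+C+1)$ after every step. If it is dormant when the program is solved, then $\Psi_i<2^{j_i}(t+C)\le P_h(t+C)$, and the step adds at most $1\le P_h$. If it is live, then by (1) the step adds at most $P_h\Gamma$, while the clock gains $\Gamma$.

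Now take $z\in\mathcal Z_a$. The coordinates where $z$ disagrees with $x$ form a block at $x$, so their $u$-weights sum to at least one. Every step therefore increases $\sum_hu_h\Psi_{(h,x_h)}$ by at least one. Consequently,
$$r\le P(t_r+C+1)\le2P(t_r+C).\tag{11}$$
This shows that $R$ is finite. Since $t_R\le s+1$, it also gives the stated bound on $R$.

Let $q_r$ be the distribution used in step $r$. A tester of literal $i$ launched just after step $r$ has
$$\theta\le\frac{\sum_{r'\le r}q_{r'}(i)}{t_r+C}\le\sum_{r'\le R}\frac{q_{r'}(i)}{t_{r'}+C}.$$
By (11), the middle expression is at most $2P$. The launched scales of one literal sum to at most twice the largest, and $\sum_iq_r(i)\le C$. Hence
$$\sum_{\rm launched}\theta\le2C\sum_{r\le R}\min\Big\{\frac1C,\frac{2P}r\Big\}\le4CP\Big(1+\log^+\frac R{2PC}\Big).$$
This proves (9).

For (10) in part (a), the inequality $2^j\le2P$ gives $\log(1+j)\le K\lambda+P/T$.

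In part (b), if $j\ge j_0$, then $\log(1+j-j_0)\le2^{j-j_0}\le2P/T$. If $j<j_0$, put $l=\lceil\log_2(H/C)\rceil$ and use
$$\log(1+j_0-j)\le\log(1+l)+(j_0-j-l)^+ .$$
The first term is at most $K\lambda$. The second, multiplied by $2^j$ and summed over all $j$ and all $2H$ literals, contributes at most $4H2^{j_0-l}\le8CT$. □

**Auxiliary Lemma 6 (verification cost).** *For every $s\ge1$,*
$$\mathbb EN(s)\le T^\star s+KT\Big[\varepsilon s+\frac\omega\varepsilon+C(L+\lambda)\big(L+\log(e+s/C)\big)\Big].$$

*Proof.* Call group $h$ *tight* if $\nu_h\ge c_h/2$, and *slack* otherwise. This classification is deterministic. Since $y$ is supported on minimal blocks,
$$\sum_{h\text{ tight}}c_h\le2\sum_By_B|B|\le2\omega T^\star.\tag{12}$$

**Remainders.** Assign $\zeta_\varepsilon$ to each regular tester of a tight group, and $\zeta_{\eta_0}$ to each regular tester of a slack group. Assign the variable $\zeta$ of Lemma 2(ii) to each irregular tester. Let $\zeta_{\rm tot}$ be the sum over launched testers, and let $\mathcal J$ be the set of launched regular testers of tight groups.

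Whether a tester is launched depends only on the other streams, so it is independent of that tester's remainder. Lemmas 2 and 4 give
$$\mathbb E\zeta_{\rm tot}\le K\,\mathbb E\Big[\sum_{\rm launched}\theta g+\frac1\varepsilon\sum_{\mathcal J}\theta+L\sum_{\mathcal J}\theta g\Big].$$
We have $\sum_{\mathcal J}\theta\le2\sum_{h\text{ tight}}P_h$. By Lemma 3 and (12), this has $L^2$ norm at most $K\omega T^\star$. Combining (8)–(10) with Cauchy–Schwarz and $\omega\le C$ yields
$$\mathbb E\zeta_{\rm tot}\le KT\Big[\frac\omega\varepsilon+C(L+\lambda)\big(L+\log(e+s/C)\big)\Big].\tag{13}$$

**Credit on slack groups.** After step $R$, let $S=\sum c_h\chi$, summed over launched regular testers. Let $S'$ be the part coming from slack groups. Define
$$I=\sum_By_B\sum_{i\dashv z(x^B)}\ \sum_{j:\,(i,j)\text{ irregular}}k_\infty(i,j).$$
Since $\sum_je^{-g_j/4}\le K$, Lemma 2(ii) gives $\mathbb EI\le KCT^\star$.

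A true literal that refutes $z(x^B)$ belongs to a group in $B$. Apply the first inequality of (2) to $z(x^B)$, multiply by $y_B$, and sum over $B$. The result is
$$\sum_{\rm regular}\nu_h\chi\ge T^\star s-I .$$
Therefore
$$\Delta:=S-T^\star s+I\ \ge\sum_{\rm regular}(c_h-\nu_h)\chi\ \ge\ S'/2\ \ge\ 0.\tag{14}$$

**Closing the account.** Payments total at most one per step. By Lemma 4 and (14),
$$R\ge(1-7\varepsilon)S-7\eta_0S'-\zeta_{\rm tot}\ge(1-21\eta_0)\Delta+(1-7\varepsilon)T^\star s-I-\zeta_{\rm tot}.$$
Here $1-21\eta_0>1/2$. Lemma 5 and (8) give $\mathbb ER\le(1+K\varepsilon)T^\star(s+C+2)$. It follows that
$$\mathbb E\Delta\le K\big(\varepsilon sT^\star+CT^\star+\mathbb E\zeta_{\rm tot}\big).$$
Finally, Lemmas 2 and 4 and (14) give
$$N(s)\le(1+4\varepsilon)S+4\eta_0S'+\zeta_{\rm tot}\le(1+4\varepsilon)T^\star s+2\Delta+\zeta_{\rm tot}.$$
Take expectations and apply (13). □

### A.3 Proof of Theorem 1

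**The procedure is well defined.** Each observation raises $\log M_n$ by at most $\log2<1$, and successive deadlines differ by more than one. Every request therefore makes at least one query.

Suppose a verifier took infinitely many steps without a request. Its spent credit would be bounded, and by (2) so would its clock. Its live loads would then be bounded by (1), and its dormant loads by the launch rule. This is impossible, because each step adds at least one to the total load.

**Correctness.** Define
$$\Xi=\sum_{i\dashv z(x)}\sum_jk_\infty(i,j).$$
The outer sum has at most $C$ literals, all false. For every $a\ne f(x)$, we have $z(x)\in\mathcal Z_a$. Since the verifiers share streams, (2) bounds all their clocks by this one variable.

By (3),
$$\mathbb Ee^{(1-\varepsilon)k_\infty(i,j)}\le1+\int_0^\infty e^{(1-\varepsilon)v}e^{-g_j-v}\,dv=1+(1+|j-j_0|)^{-8}.$$
The streams are independent and $\sum_j(1+|j-j_0|)^{-8}\le2$. Hence $\mathbb Ee^{(1-\varepsilon)\Xi}\le e^{2C}$.

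Markov's inequality gives $\Pr(\Xi\ge\beta)\le\delta$. This proves correctness on every instance, for either choice of $j_0$. Jensen's inequality also gives $\mathbb E\Xi\le3C$.

**Rounds with a wrong answer.** Suppose $f(\hat x)\ne f(x)$. The groups fixed by $z(\hat x)$ whose empirical signs are wrong form a block at $x$. Their $u$-weights sum to at least one, and each of them receives a new scheduler sample. The number of wrong rounds is therefore at most
$$\sum_hu_h\,\#\{n\ge0:\text{the sign of group $h$ is wrong after $n$ scheduler samples}\}.$$
By Hoeffding's inequality, its expectation is at most
$$\sum_hu_h\sum_{n\ge0}e^{-n\mu_h^2/2}\le\sum_hu_h(1+2/\mu_h^2)\le3T^\star .$$
The counting bound depends only on the scheduler's streams, so it is independent of $\Xi$. Each wrong round costs at most $2C+1+\Xi$. Wrong rounds thus cost at most $KCT^\star$ in expectation.

**Rounds with the true answer.** The true verifier makes at most $N(\beta)$ queries. To count the scheduler's queries, consider the rounds that begin with $t+C\in[2^lC,2^{l+1}C)$, where $0\le l\le\log_2(1+\beta/C)$. All but the last of these rounds make at least $2^lC$ verifier queries while the clock is below $2^{l+1}C$. There are therefore at most $1+N(2^{l+1}C)/(2^lC)$ such rounds.

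Each round uses at most $C$ scheduler queries. By Lemma 6, their expected total is at most
$$\sum_l\Big(C+2^{-l}\,\mathbb EN(2^{l+1}C)\Big)\le KT\Big[C\log(e+\beta/C)+\frac\omega\varepsilon+CL(L+\lambda)\Big].$$

**Total.** Adding these costs and applying Lemma 6 at $s=\beta$,
$$\mathbb E\tau\le T^\star\beta+KT\Big[\varepsilon\beta+\frac\omega\varepsilon+C(L+\lambda)\big(L+\log(e+\beta/C)\big)\Big].$$
The choice of $\varepsilon$ gives
$$\varepsilon b\le\sqrt{\omega b}+C,\qquad \omega/\varepsilon\le2\sqrt{\omega b}+64\omega,\qquad L\le K\Lambda .$$
Also $\beta\le(1+2\varepsilon)(b+2C)$. Substitution proves both parts. □

### A.4 Proof of Theorem 2

We use the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1). For a stopping time with finite mean under $p$, and an event $E$ determined by that time,
$$\sum_h\mathbb E_p[N_h]\,\mathrm{kl}(p_h,p'_h)\ge\mathrm{kl}\big(\Pr\nolimits_p(E),\Pr\nolimits_{p'}(E)\big),\tag{15}$$
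where $N_h$ counts the queries to $h$. We also use Pinsker's inequality and two standard estimates. First, $\mathrm{kl}(1-\delta,\delta)\ge\log(1/(2.4\delta))\ge b-0.9$. Second, the divergence from a sign variable of mean $v$ to one of mean $v'$ is at most $(v-v')^2/(1-v'^2)$.

**The hard family.** Take a minimal block $B$ at some $x$, with $k:=|B|=\omega\ge2$, and let $a=f(x)$. Each group $h\notin B$ returns $x_h$ deterministically. Each group $h\in B$ has mean $x_hv_h$. The answer is $a$ if and only if some $v_h$ is positive.

Put $c=T-2H$, which we may assume is at least $8$. Choose $\mu>0$ with $d(\mu)=1/c$. Then $\mu^2\le2/c\le1/4$.

If $v_h=\mu$ for some $h$, the indicator of $\{h\}\cup([H]\setminus B)$ is feasible in Proposition 1. Such an instance has $T^\star\le c+2H=T$.

Fix a $\delta$-correct procedure. Let $\varrho$ be the supremum of $\mathbb E\tau/c$ over these instances, and assume it is finite. Write $N_h(n)$ for the number of queries to $h$ among the first $\min(n,\tau)$.

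**Verification.** Take such an instance with all $v_h>0$. Compare it in (15) with instances in which all $v_h$ are negative and tend to zero. This gives
$$\sum_{h\in B}\mathbb E[N_h]\,d(v_h)\ge b-0.9.\tag{16}$$
Taking all $v_h=\mu$ shows that $\varrho\ge b-0.9$.

**Finding a witness.** Let $\Pr_0$ have all $v_h=-\mu$, and put $n=\lfloor ck/200\rfloor$. Some $h\in B$ has $\mathbb E_0N_h(n)\le c/200$. Let $\Pr_h$ change only that coordinate, to $+\mu$.

Each query to $h$ contributes divergence at most $11/c$. The laws of the first $\min(n,\tau)$ queries are thus within total variation $0.17$. Under $\Pr_h$, the procedure outputs $a$ by time $n$ with probability at most $\delta+0.17$. It outputs another answer with probability at most $\delta$. Hence $\Pr_h(\tau>n)\ge1/2$, and
$$\varrho\ge k/400.\tag{17}$$

**Finding the best witness.** Assume $b\ge100$ and $k\le800b$. Put
$$\eta=\tfrac1{60}\sqrt{k/b}<\tfrac12,\qquad n=\lfloor cb/100\rfloor .$$
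Now let $\Pr_0$ have all $v_h=(1-\eta)\mu$. Let $\alpha$ be its probability of outputting $a$ by time $n$. Apply (15) at time $\min(n,\tau)$, against the alternatives used for (16). This gives $\alpha b-\log2\le n/c\le b/100$. Therefore $\Pr_0(\tau\le n)\le\alpha+\delta\le0.02$.

Choose $h\in B$ with $\mathbb E_0N_h(n)\le n/k\le n/2$. By Markov's inequality, the event
$$E=\{\tau>n,\ N_h(n)\le3n/4\}$$
has $\Pr_0(E)\ge0.31$.

Let $\Pr_h$ raise only $v_h$, to $\mu$. The divergence up to time $n$ is at most $(n/k)\cdot3\eta^2/c\le10^{-5}$. Hence $\Pr_h(E)\ge1/4$, and
$$\mathbb E_h[\tau-N_h]\ge n/16\ge cb/3200 .$$
Convexity gives $d((1-\eta)\mu)\le(1-\eta)/c$. Applying (16) under $\Pr_h$,
$$b-0.9\le\frac{\mathbb E_h\tau-\eta\,\mathbb E_h[\tau-N_h]}c .$$
Consequently,
$$\varrho\ge b-0.9+\frac{\sqrt{kb}}{192000}.\tag{18}$$

**Combining the bounds.** Put $\Phi=\sqrt{kb}+k$. There are three cases.

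- If $k\ge800b$, then (17) gives $\varrho\ge b+k/800\ge b+\Phi/1600$.
- If $k<800b$ and $b\ge100$, use (18) and $\Phi\le30\sqrt{kb}$.
- Otherwise $\Phi$ is bounded by a universal constant, and we use $\varrho\ge b-0.9$.

In every case, $\varrho\ge b-1+\gamma\Phi$ for a universal $\gamma\in(0,1)$. If $T\ge(10/\gamma)H\sqrt b$, then
$$\frac{V(f,\delta,T)}T\ge\Big(1-\frac{2H}T\Big)(b-1+\gamma\Phi)\ge b-1-\frac{\gamma\sqrt b}5+\frac{\gamma\Phi}2\ge b-1+\frac{\gamma\Phi}4 .$$
This proves Theorem 2. □

### A.5 Proof of Proposition 2

Ambainis et al. (2016) construct total Boolean functions $G$ with the following two properties, for an unbounded sequence of $k$. The cube can be partitioned into subcubes on which $G$ is constant, each fixing at most $k$ coordinates. Every randomized algorithm computing $G$ with error at most $1/3$ needs $k^{2-o(1)}$ queries.

Take $k$ to be the largest number of coordinates fixed by a part, and let $f(x)$ name the part containing $x$. A set is a block at $x$ exactly when it contains a coordinate fixed by that part. Hence $\omega=1$ and $C=k$. Every deterministic instance has $T^\star\le k/\log2\le2k=T$.

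Suppose a $0.1$-correct procedure has expected cost at most $N$ on all deterministic instances. Stopping it after $5N$ queries gives an algorithm for $G$ with error at most $0.3$. Thus $N\ge k^{2-o(1)}$, that is, $V(f,0.1,T)\ge T\,C^{1-o(1)}$. □
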